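# The Price of Averaging in Strongly Convex Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

On non-smooth strongly convex problems, the uniform average of the iterates of stochastic gradient descent (SGD) can have error of order $\log(T)/T$. The usual remedy keeps the algorithm and changes the average. We ask the opposite question: if the averaging weights are prescribed, how well can one do by changing the algorithm? We give an explicit formula for the minimax error of arbitrary weights, including the leading constant. For uniform averaging, the error is $(1/4+o(1))G^2\log(T)/\lambda T$, so no first-order algorithm removes the logarithm. Averaging the last $\alpha T$ points costs nothing, not even a constant factor, if and only if $\alpha\le 2/\pi$. For unconstrained problems, the logarithm can be traded against regret. We determine the trade-off, and show that an $O(1/T)$ uniform average forces $\Omega(\sqrt T)$ regret. Finally, we show that in one dimension, and only there, the uniform average can always be made optimal.

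## 1 Introduction

A standard way to minimize a convex function $F$ from noisy subgradients is to run an online algorithm for $T$ rounds, and return the average of the points it queried. Suppose $F$ is $\lambda$-strongly convex and the stochastic gradients have second moment at most $G^2$. Then the regret bound for SGD [6] guarantees that the average has expected error at most $G^2(1+\log T)/2\lambda T$. The optimal rate, however, is $G^2/\lambda T$ [7].

Rakhlin, Shamir and Sridharan [15] showed that the average of the SGD iterates does lose the logarithm, already in one dimension. They also showed that averaging only the last $\alpha T$ iterates restores the optimal rate. The procedure has two components, the algorithm and the average, and their result says that replacing the second suffices.

This leaves open whether it is necessary. Their lower bounds rest on a bias of SGD at a kink, and another algorithm need not have this bias. Is there an algorithm whose plain average is optimal? More generally, define the *price* of an averaging scheme as its worst-case error under the algorithm best suited to it. What is the price of a given scheme?

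Our contributions are the following:

- We give a formula for the price of arbitrary weights $p_1,\dots,p_T$. Take the least concave majorant of the sequence $\arccos(p_{t+1}+\dots+p_T)$. The price is $G^2/2\lambda$ times the sum of its squared increments, up to a remainder that is negligible when each increment contributes a vanishing share of this sum.
- The price of uniform averaging is $(1/4+o(1))G^2\log(T)/\lambda T$. SGD approaches it with half the usual step size. The price of $\alpha$-suffix averaging equals that of an unrestricted output exactly when $\alpha\le2/\pi$, and we compute it for all larger $\alpha$.
- In unconstrained problems, the best uniform average among algorithms with regret $O(T^\nu)$, $0<\nu<1/2$, has error $\big(\frac{1-2\nu}{4}+o(1)\big)G^2\log(T)/\lambda T$. Regret of order $\sqrt T$ is necessary and sufficient for error $O(1/T)$.
- In one dimension, we give an algorithm with $O(\log T)$ regret whose uniform average has error $O(1/T)$ at every $T$. Thus the logarithm in the examples of [15] can be removed by changing the algorithm. In two dimensions this is already impossible in general.

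Earlier work on averaging mostly fixes the algorithm to be SGD. Polynomial weights are analyzed in [11, 16], lower bounds for short suffixes appear in [5], and step sizes that make the last iterate rate-optimal appear in [9]. The sharpest results we know are those of Zhu, Zhang and Xia [19], for the projected subgradient method with steps $c/\lambda t$. They show that the best $c$ and the best weights give the constant $\pi^2/8$, and they compute the constant for quadratic weights. The value $\pi^2/8$ is our baseline, and we do not claim it as a contribution. Our subject is the dependence on prescribed weights when the algorithm is arbitrary.

Hazan and Kale [7] proved an $\Omega(\log T)$ lower bound on stochastic *regret*. This limits what a regret analysis can certify. It does not bound the error of the average from below, since Jensen's inequality points the other way, and our one-dimensional algorithm separates the two quantities. A conflict between regret and final error is known for bandits [1], where it is caused by exploration. Here it is caused by averaging. The sources of our techniques are credited where they are used.

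## 2 Preliminaries

Let $\mathcal W\subseteq\mathbb R^d$ be closed and convex. We assume that $F$ is $\lambda$-strongly convex on $\mathcal W$, meaning that $F-\frac\lambda2\|\cdot\|^2$ is convex, and that it attains its minimum $F^*$ at $w^*$. In round $t$, an algorithm queries any $w_t\in\mathcal W$ and receives a vector $\hat g_t$. Given the past, the mean $g_t$ of $\hat g_t$ is a subgradient of $F$ at $w_t$, and $\mathbb E\|\hat g_t\|^2\le G^2$. Strong convexity gives

$$
\langle g_t,w_t-w^*\rangle\ \ge\ F(w_t)-F^*+\tfrac\lambda2\|w_t-w^*\|^2\ \ge\ \lambda\|w_t-w^*\|^2. \tag{1}
$$

In particular, every point of $\mathcal W$ is within $G/\lambda$ of $w^*$.

An *averaging scheme* is a probability vector $p=(p_1,\dots,p_T)$, and we write $P_t=p_1+\dots+p_t$. Its *price* is

$$
V(p)=\inf_{\text{algorithms}}\ \sup_{\text{problems}}\ \mathbb E\Big[F\Big(\sum_{t=1}^Tp_tw_t\Big)-F^*\Big].
$$

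The algorithm may be randomized, and it knows $\mathcal W,\lambda,G$ and $p$. The supremum ranges over all dimensions, domains, functions and oracles as above. Taking $p_T=1$ leaves the output unrestricted.

For the uniform average $\bar w_T=\frac1T\sum_tw_t$, we write

$$
\mathrm{Err}_T=\mathbb E[F(\bar w_T)-F^*],\qquad \mathrm{Reg}_T=\sum_{t=1}^T\mathbb E[F(w_t)-F^*].
$$

**From now on, $\lambda=G=1$.** By rescaling, all errors and regrets in the general case are multiplied by $G^2/\lambda$. The letter $C$ denotes universal constants, and $C_c$ denotes constants depending only on $c$. Both may change from line to line. Complete proofs appear in Appendix A.

## 3 Arbitrary Averaging Schemes

Given $p$, define the angles

$$
\phi_t=\arccos(1-P_t),\qquad 0=\phi_0\le\phi_1\le\dots\le\phi_T=\pi/2 .
$$

Let $\psi_0,\dots,\psi_T$ be the smallest concave sequence with $\psi_t\ge\phi_t$ for all $t$. Its increments $\theta_t=\psi_t-\psi_{t-1}$ are nonnegative and nonincreasing, and they sum to $\pi/2$. The *energy* of $p$ is

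$$
E=\sum_{t=1}^T\theta_t^2 .
$$

**Theorem 1.** *For every $T$ and every averaging scheme $p$,*

$$
\Big|V(p)-\frac E2\Big|\ \le\ C\,\theta_1\sqrt E .
$$

*The lower bound holds even if the oracle is noiseless and also returns function values.*

Thus $V(p)=(1+o(1))E/2$ whenever $\theta_1^2=o(E)$.

The upper bound is attained by a variant of SGD. Let

$$
q_t=\cos\psi_{t-1}-\cos\psi_t,\qquad m_t=\sum_{s\le t}(q_s-p_s)\ge0 .
$$

Starting from any $z_1\in\mathcal W$, the algorithm queries $w_t$ and updates as follows:

$$
\begin{aligned}
w_t&=\frac{m_{t-1}w_{t-1}+q_tz_t}{m_{t-1}+q_t},\qquad\qquad y_t=\sum_{s\le t}q_sz_s+(\cos\psi_t)\,z_t,\\
z_{t+1}&=\Pi_{\mathcal W}\Big(z_t-\frac{q_t}{\sin^2\psi_t}\,(\hat g_t+y_t-w_t)\Big).
\end{aligned}\tag{2}
$$

Here $\Pi_{\mathcal W}$ is the projection on $\mathcal W$, and $w_t=z_t$ if the denominator $m_{t-1}+q_t$ vanishes.

*Proof sketch.* The definition of $w_t$ ensures that $\sum_tp_tw_t=\sum_tq_tz_t$. It is a form of primal averaging [14, 2], and it lets the algorithm simulate any scheme that spends its weight earlier than $p$. The update of $z_t$ then pays about $\theta_t^2/2$ in round $t$, and the concave majorant is the cheapest scheme to simulate. As in [19], the sharp constant requires keeping the quadratic part of $F$ at the average, rather than applying Jensen's inequality to it.

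For the lower bound, we build a function that reveals one new direction per round. Until a direction is revealed, the queries fall short along it. Afterwards, the domain prevents them from overshooting to compensate. The average therefore retains a fraction $P_t$ of the shortfall in direction $t$. We choose the lengths of the directions to match the step sizes in (2). ∎

## 4 Uniform and $\alpha$-Suffix Averaging

For uniform weights, $\phi$ is already concave, and Theorem 1 answers our first question.

**Corollary 1.** *For $T\ge2$, the price of uniform averaging is*

$$
\frac{\log T}{4T}+O\Big(\frac{\sqrt{\log T}}{T}\Big).
$$

The constant is half of what the regret bound gives. In this case, the step size in (2) is $1/(t(2-t/T))$, which is close to $1/2t$ for $t\ll T$. This suggests that ordinary SGD with a smaller step should do nearly as well, and it does.

**Proposition 1.** *For $c\in(1/2,1]$, projected SGD with step sizes $c/t$ satisfies $T\,\mathrm{Err}_T\le\frac c2\log T+C_c$ for all $T$.*

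We now turn to the schemes that achieve the $O(1/T)$ rate. By Cauchy–Schwarz, $E/2\ge\pi^2/8T$. Equality holds if and only if $\psi$ is linear, that is,

$$
P_t\le1-\cos\frac{\pi t}{2T}\qquad\text{for all }t. \tag{3}
$$

Every scheme satisfying (3) is asymptotically as good as an unrestricted output.

**Corollary 2.** *Fix $\alpha\in(0,1)$, and let $p$ be uniform on the last $\alpha T$ rounds, with $\alpha T$ an integer. As $T\to\infty$,*

$$
T\,V(p)\ \longrightarrow\
\begin{cases}
\dfrac{\pi^2}{8}, & \alpha\le 2/\pi,\\[2ex]
\dfrac1{2\alpha}\Big(\dfrac{\beta}{\sin\beta}+\log\cot\dfrac\beta2\Big)>\dfrac{\pi^2}8, & \alpha>2/\pi,
\end{cases}
$$

*where $\beta\in(0,\pi/2)$ solves $\cos\beta+\beta\sin\beta=1/\alpha$. For the polynomial weights given by $P_t=(t/T)^{r+1}$, $r>0$, we have $T\,V(p)\to\pi^2/8$ if and only if $r\ge1$.*

So the longest suffix that can be averaged for free has length $2T/\pi\approx0.637\,T$. Among polynomial weights, the linear weights of [11] are exactly at the threshold.

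## 5 Unconstrained Problems

The lower bound of Theorem 1 uses the boundary of $\mathcal W$. Without constraints, an algorithm can cancel its early mistakes by querying their mirror images later. These queries are themselves poor points, and we show that their cost cannot be avoided.

Since a strongly convex function on $\mathbb R^d$ has unbounded gradients, we call a problem *unconstrained* if

$$
\mathcal W=\mathbb R^d,\qquad\|w^*\|\le1,\qquad\mathbb E\big[\|\hat g_t\|^2\,\big|\,\text{past}\big]\le(1+\|w_t-w^*\|)^2. \tag{4}
$$

After rescaling, this includes the support vector machine objective with bounded features.

**Theorem 2.**

*(a) For every algorithm and every $R\in[1,\sqrt T]$, there is an unconstrained problem with a noiseless oracle on which*

$$
T\,\mathrm{Err}_T+\frac{\mathrm{Reg}_T}{R}\ \ge\ \Big(\frac14-\frac CR\Big)\log\frac T{R^2}-C .
$$

*(b) For every $c\in(1/2,1]$ and integer $m\in[1,T/4]$, there is an algorithm which, on every unconstrained problem, satisfies*

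$$
T\,\mathrm{Err}_T\le\frac c2\log\frac Tm+C_c,\qquad \mathrm{Reg}_T\le C_c\big(\sqrt m+\log T\big).
$$

Take $R=T^\nu$ and $m\approx T^{2\nu}$ with $0<\nu<1/2$, and let $c$ approach $1/2$. Among algorithms with worst-case regret $O(T^\nu)$, the best worst-case error is then

$$
\Big(\frac{1-2\nu}4+o(1)\Big)\frac{\log T}T .
$$

Since $\nu$ can be arbitrarily small, every algorithm with polylogarithmic regret pays the full price of Corollary 1. At the other extreme, taking $R$ to be a small multiple of $\sqrt T$ shows that worst-case error $O(1/T)$ forces worst-case regret $\Omega(\sqrt T)$. Part (b) with $m=\lfloor T/4\rfloor$ attains both.

## 6 Low-Dimensional Problems

The sharp constants above use problems whose dimension grows with $T$. The logarithm itself needs only two dimensions. Let $\mathcal W$ be the unit disc, and for a unit vector $e$, let

$$
F(w)=\tfrac12\|w-2e\|^2,\qquad\hat g_t=w_t-X_t,\qquad X_t\sim N(2e,I_2)\ \text{i.i.d.}
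$$

For this example only, $G^2=11$.

**Proposition 2.** *For every algorithm and every scheme $p$, there is an $e$ for which the $p$-average has expected error at least $\sum_tp_t/8t$. For uniform weights, this exceeds $\log(T)/8T$.*

The algorithm can recover $X_t$, so the bound also applies to online learners that see the whole loss $\frac12\|w-X_t\|^2$. The proof bounds $F$ below by an affine function, for which averaging gains nothing. Logarithmic regret lower bounds for linear losses on curved sets are due to Huang et al. [8], and Proposition 2 is an application of that phenomenon.

In one dimension there is no curved boundary, and the answer changes.

**Theorem 3.** *For $d=1$, there is an algorithm, independent of $T$, such that for every problem and every $T$,*

$$
\mathrm{Err}_T\le\frac CT,\qquad\mathrm{Reg}_T\le C(1+\log T).
$$

The algorithm starts at any point of $\mathcal W$ and works in stages $k=0,1,\dots$, with step length $h_k=8^{-k}$.

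1. A *test* at $x\in\mathcal W$ goes through batches $i=0,\dots,2k$. Batch $i$ queries $x$ exactly $8^i$ times and computes the mean answer $\bar g$. If $|\bar g|\ge2^{k-2i}$ or $i=2k$, the test stops and returns the sign of $\bar g$, with $\operatorname{sign}(0)=1$. A test outside $\mathcal W$ makes no queries, and returns $+1$ to the right of $\mathcal W$ and $-1$ to its left.
2. A *vote* at $x$ is the majority outcome of 31 tests.
3. A *stage* takes a vote at the current point, with outcome $\sigma$. It then repeatedly moves by $-\sigma h_k$ and votes, until a vote differs from $\sigma$. The next stage starts at that point.

Shrinking the step after a sign change goes back to Kesten [10]. Sequential sign tests are used in [3, 17], and the method of [17] obtains $O(\log T\log\log T)$ regret under sub-Gaussian noise without knowing $\lambda$. What we need in addition is a bound on the total overshoot beyond each point, summed over the entire infinite run. It holds because the tests finish quickly wherever $F$ is steep.

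## 7 Discussion

We determined the cost of committing to an averaging scheme when the algorithm is free to adapt to it. In two or more dimensions, the change of averaging proposed in [15] is necessary for the optimal worst-case rate. Without constraints it remains necessary, in high dimension, for any algorithm with $o(\sqrt T)$ regret.

Several questions remain. We do not know the exact price in a fixed dimension $d\ge2$, or for learners that observe entire loss functions. We also do not know whether the uniform average can be made optimal on a fixed polytope, such as the square. Finally, the constants in our proof of Theorem 3 are large, and a practical version of that algorithm would be of interest.

## A Proofs

### A.1 Some Technical Results

The lower bounds of Theorems 1 and 2 use the same family of functions. It is a maximum of affine pieces in the tradition of [13], with a triangular pattern like that of [5]. Randomized algorithms are handled by hiding the directions in a large space, as in [18].

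Fix $a_0>a_1>\dots>a_T>0$ and $0\le b_j<a_{j-1}/a_j-1$ for $1\le j\le T$. Split $\mathbb R^{NT}$ into $T$ blocks of size $N$. Let $\mathcal K$ be the set of vectors whose $j$-th block has norm at most $a_j$ for every $j$. Let $e_j$ be a uniformly random standard basis vector in block $j$, independently over $j$. Define

$$
u_j(w)=a_j-\langle w,e_j\rangle,\qquad\ell_k(w)=u_k(w)+\sum_{j=1}^kb_ju_j(w),
$$

$$
F(w)=\tfrac12\|w\|^2+\max\{\ell_1(w),\dots,\ell_T(w),\operatorname{dist}(w,\mathcal K)\}. \tag{5}
$$

The domain will be either $\mathcal K$ or the whole space. The oracle returns $F(w)$, together with $w$ plus a fixed subgradient of the first maximal term in the list. On $\mathcal K$ all $u_j$ are nonnegative, so there this term is one of the $\ell_k$.

At the point $\sum_ja_je_j\in\mathcal K$ the maximum is zero, so $F^*\le\frac12\sum_{j=1}^Ta_j^2$. Also, $\|w\|^2\ge\sum_j(a_j-u_j(w))^2$. Hence, for all $w$,

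$$
F(w)-F^*\ \ge\ \max\{\ell_T(w),\operatorname{dist}(w,\mathcal K)\}+\sum_{j=1}^T\Big(\tfrac12u_j(w)^2-a_ju_j(w)\Big). \tag{6}
$$

**Lemma 1.** *Fix $\epsilon,\delta,B>0$. If $N$ is large enough, then for every algorithm, with probability at least $1-\delta$, either some query has norm greater than $B$, or*

$$
|\langle w_t,e_j\rangle|\le\epsilon\qquad\text{for all }1\le t\le j\le T. \tag{7}
$$

*Proof.* We have $\ell_k-\ell_{k+1}=u_k-(1+b_{k+1})u_{k+1}$ and $a_k>(1+b_{k+1})a_{k+1}$. Decreasing $\epsilon$ if necessary, it follows that $\ell_t(w)>\dots>\ell_T(w)$ whenever $|\langle w,e_j\rangle|\le\epsilon$ for all $j\ge t$. At such a point, the oracle answers as it would for the function $F_t$ obtained by deleting $\ell_{t+1},\dots,\ell_T$. This function depends only on $e_1,\dots,e_t$.

Consider an auxiliary run with the same random seed, in which round $t$ is answered using $F_t$. Its query $w_t'$ is independent of $e_t,\dots,e_T$. For $j\ge t$, therefore,

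$$
\Pr\big(\|w_t'\|\le B,\ |\langle w_t',e_j\rangle|>\epsilon\big)\le\frac{B^2}{N\epsilon^2}.
$$

With probability at least $1-T^2B^2/N\epsilon^2$, none of these events occurs. By induction, the two runs then make the same queries, up to and including the first query of norm greater than $B$ if there is one. ∎

Abrupt drops in $\theta$ would force large $b_j$, and hence large gradients. The next lemma removes them.

**Lemma 2.** *Suppose $n=\sqrt E/\theta_1\ge2$. There is a positive nonincreasing sequence $\sigma_j\ge\theta_j$, with $\sigma_0=\sigma_1=\theta_1$, such that*

$$
\sum_{j=1}^T\sigma_j\le\frac\pi2+2\sqrt E,\qquad\sum_{j=1}^T\sigma_j^2\le\Big(1+\frac2n\Big)E .
$$

*Moreover, the numbers $r_j=\sigma_{j-1}/\sigma_j-1$ satisfy $r_j\le2/n$ and $\sum_jr_j^2\le8/n$.*

*Proof.* For $j\ge1$, let

$$
\sigma_{j+1}=\max\Big\{\theta_{j+1},\ \sigma_j\Big(1-\frac1n\sqrt{\sigma_j/\theta_1}\Big)\Big\}.
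$$

This sequence is positive and nonincreasing. The numbers $\Delta_j=(\sigma_j-\sigma_{j+1})/\sqrt{\sigma_j}$ are at most $2(\sqrt{\sigma_j}-\sqrt{\sigma_{j+1}})$, so they sum to at most $2\sqrt{\theta_1}$.

If $\sigma_{j+1}>\theta_{j+1}$, then $\sigma_{j+1}\le\sigma_j=n\sqrt{\theta_1}\,\Delta_j$. The entries of $\sigma$ that differ from those of $\theta$ thus sum to at most $2n\theta_1=2\sqrt E$, and each is at most $\theta_1$. This gives the first two bounds.

Finally, $x_j=1-\sigma_{j+1}/\sigma_j$ is at most $\frac1n\sqrt{\sigma_j/\theta_1}$. So $x_j\le1/n$ and $x_j^2\le\Delta_j/(n\sqrt{\theta_1})$. Since $r_1=0$ and $r_{j+1}\le2x_j$, the remaining bounds follow. ∎

### A.2 Proof of Theorem 1: Upper Bound

Write $Q_t=\cos\psi_t$, $M_t=1-Q_t$, $S_t=\sin^2\psi_t$ and $d_t=z_t-w^*$. Note that $m_0=m_T=0$ and $m_{t-1}+q_t=m_t+p_t$. Summing the definition of $w_t$ gives

$$
Z_t:=\sum_{s\le t}q_sz_s=\sum_{s\le t}p_sw_s+m_tw_t .
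$$

In particular, $Z_T$ is the prescribed average.

The function $f=F-\frac12\|\cdot\|^2$ is convex, and $v_t=g_t-w_t$ is a subgradient of $f$ at $w_t$. Therefore,

$$
\begin{aligned}
m_{t-1}\big(f(w_t)-f(w_{t-1})\big)&\le m_{t-1}\langle v_t,w_t-w_{t-1}\rangle=q_t\langle v_t,z_t-w_t\rangle,\\
q_t\big(f(w_t)-f(w^*)\big)&\le q_t\langle v_t,w_t-w^*\rangle .
\end{aligned}
$$

Adding these and summing over the rounds up to $t$, we get

$$
\sum_{s\le t}p_sf(w_s)+m_tf(w_t)+Q_tf(w^*)-f(w^*)\ \le\ \sum_{s\le t}q_s\langle v_s,d_s\rangle .
$$

Since $P_t+m_t+Q_t=1$, Jensen's inequality for $f$ yields

$$
0\le F(Z_t+Q_tw^*)-F^*\le\Phi_t:=\sum_{s\le t}q_s\langle v_s,d_s\rangle+\tfrac12\|Z_t+Q_tw^*\|^2-\tfrac12\|w^*\|^2. \tag{8}
$$

We have $\Phi_0=0$. Moreover, $Z_t+Q_tw^*=y_t-Q_td_t$ and $Z_{t-1}+Q_{t-1}w^*=y_t-Q_{t-1}d_t$, so

$$
\Phi_t-\Phi_{t-1}=q_t\langle v_t+y_t,d_t\rangle-\tfrac12(S_t-S_{t-1})\|d_t\|^2 .
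$$

Let $\rho_t^2=\mathbb E\|y_t-w_t\|^2\le4$. As projection does not increase the distance to $w^*$, the update (2) gives

$$
\frac{S_t}2\,\mathbb E\|d_{t+1}\|^2\le\frac{S_t}2\,\mathbb E\|d_t\|^2-q_t\,\mathbb E\langle v_t+y_t,d_t\rangle+\frac{q_t^2}{2S_t}(1+\rho_t)^2 .
$$

Combine the last two displays, use $q_t\le\theta_t\sin\psi_t$, and telescope:

$$
\mathbb E\,\Phi_t+\frac{S_t}2\,\mathbb E\|d_{t+1}\|^2\ \le\ \frac12\sum_{s\le t}\theta_s^2(1+\rho_s)^2. \tag{9}
$$

It remains to show that $\rho_t$ is small. Let $E_t=\sum_{s\le t}\theta_s^2\le\theta_1\psi_t$. By (8) and (9),

$$
\mathbb E\|d_{t+1}\|^2\le9E_t/S_t\le C\theta_1/\psi_t\qquad(t\ge1).
$$

Since $\psi_{t+1}\le2\psi_t$ and $\|d_1\|\le1$, we obtain $\mathbb E\|d_t\|^2\le\varepsilon_t:=C\theta_1/\psi_t$ for all $1\le t\le T$. The sequence $\varepsilon_t$ is nonincreasing. Using $q_s\le\theta_s\psi_s$ and $M_t\ge4\psi_t^2/\pi^2$, its weighted averages satisfy

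$$
\varepsilon_t\ \le\ \bar\varepsilon_t:=\frac1{M_t}\sum_{s\le t}q_s\varepsilon_s\ \le\ \frac{C\theta_1}{\psi_t}.
$$

By convexity, $\mathbb E\|y_t-w^*\|^2\le\bar\varepsilon_t$. The same bound holds for $w_t$, by induction from $w_1=z_1$. Indeed, $w_t=\mu w_{t-1}+(1-\mu)z_t$ with $\mu\le M_{t-1}/M_t$, because $m_{t-1}\le M_{t-1}$. Since $\bar\varepsilon_{t-1}\ge\varepsilon_t$, this gives $\mu\bar\varepsilon_{t-1}+(1-\mu)\varepsilon_t\le\bar\varepsilon_t$.

Thus $\rho_t^2\le C\theta_1/\psi_t\le C\theta_1^2/E_t$. Taking $t=T$ in (8) and (9), and using $(1+\rho_t)^2\le1+4\rho_t$,

$$
\mathbb E[F(Z_T)-F^*]\ \le\ \frac E2+C\theta_1\sum_{t=1}^T\frac{\theta_t^2}{\sqrt{E_t}}\ \le\ \frac E2+2C\theta_1\sqrt E .\qquad∎
$$

### A.3 Proof of Theorem 1: Lower Bound

We use the function (5) on $\mathcal W=\mathcal K$. The oracle returns $w-e_k-\sum_{j\le k}b_je_j$ for some $k$. Considering each block separately, the squared norm of this vector is at most

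$$
\Gamma^2=1+2\max_j(a_j+b_j)+\sum_{j=1}^T(a_j+b_j)^2 .
$$

Apply Lemma 1 with $B$ larger than the radius of $\mathcal K$. Under (7), we have $u_j(w_t)\ge a_j-\epsilon$ for $t\le j$, and $u_j(w_t)\ge0$ for all $t$. Since $u_j$ is affine, its value at the average is $a_jx_j$ for some $x_j\in[P_j-\epsilon/a_j,\,2]$.

Substitute this in (6), and note that the error is nonnegative when (7) fails. A bound that holds on average over $e_1,\dots,e_T$ holds for some fixed choice of them. Rescaling the problem to $G=1$, and letting $\epsilon,\delta\to0$ and then $b_j\uparrow a_{j-1}/a_j-1$, we obtain

$$
\Gamma^2\,V(p)\ \ge\ L:=\min_{x_j\ge P_j}\Big[a_Tx_T+\sum_{j=1}^T\Big((a_{j-1}-a_j)x_j-a_j^2x_j+\tfrac12a_j^2x_j^2\Big)\Big], \tag{10}
$$

where $\Gamma$ is now evaluated at $b_j=a_{j-1}/a_j-1$.

**Choice of the lengths.** Let $n=\sqrt E/\theta_1$. Our goal is $V(p)\ge E/2-CE/n$, so we may assume $n\ge2$. From $E\le\theta_1\pi/2$, we get $\theta_1\le\sqrt E\le\pi/2n$. With $\sigma_j$ from Lemma 2 and $\kappa=n/(n+3)$, define

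$$
\omega_j=\kappa\sigma_j,\qquad\gamma_0=\kappa\sqrt E=n\omega_1,\qquad\gamma_j=\gamma_{j-1}+\omega_j,\qquad a_j=\frac{\omega_j}{\sin\gamma_j}.
$$

Then $\gamma_T\le\kappa(\pi/2+3\sqrt E)\le\pi/2$, so $a_0,\dots,a_T$ is strictly decreasing.

**Bounding $\Gamma$.** We have $a_0\le\pi/2n$, and

$$
\sum_{j=1}^Ta_j^2\le\omega_1\int_{\gamma_0}^{\pi/2}\frac{dx}{\sin^2x}=\omega_1\cot\gamma_0\le\frac1n .
$$

Also,

$$
1+b_j=(1+r_j)\frac{\sin\gamma_j}{\sin\gamma_{j-1}}\le(1+r_j)(1+a_{j-1}),
$$

so $b_j\le r_j+2a_{j-1}$. By Lemma 2, $\Gamma^2\le1+C/n$.

**Bounding $L$.** Since $\sin\gamma_j-\sin\gamma_{j-1}\ge\omega_j\cos\gamma_j$,

$$
a_{j-1}-a_j\ \ge\ \frac{\omega_{j-1}-\omega_j}{\sin\gamma_{j-1}}+a_j^2\cos\gamma_j .
$$

Substitute this in (10). In the first resulting term, use $x_j\ge P_{j-1}$. The remaining terms of index $j$ are

$$
a_j^2\Big(\tfrac12x_j^2-(1-\cos\gamma_j)x_j\Big)\ \ge\ -\tfrac12a_j^2(1-\cos\gamma_j)^2=-\tfrac12\omega_j^2\tan^2\frac{\gamma_j}2 .
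$$

Setting $\omega_{T+1}=0$ to include the term $a_Tx_T$, we arrive at

$$
L\ \ge\ \sum_{j=1}^T(\omega_j-\omega_{j+1})\frac{P_j}{\sin\gamma_j}-\frac12\sum_{j=1}^T\omega_j^2\tan^2\frac{\gamma_j}2 .
$$

The function $1-\cos x$ is convex on $[0,\pi/2]$, and $P_j=1-\cos\phi_j$. Its tangent line at $\gamma_j$ gives

$$
\frac{P_j}{\sin\gamma_j}\ge\phi_j+H(\gamma_j),\qquad\text{where }H(x)=\tan\frac x2-x .
$$

On $[0,\pi/2]$, we have $H(x)\ge-x$, $H'(x)=\frac12\tan^2\frac x2-\frac12$ and $H''(x)\le1$. Hence

$$
H(\gamma_j)-H(\gamma_{j-1})\ \ge\ \frac{\omega_j}2\Big(\tan^2\frac{\gamma_j}2-1-\omega_j\Big).
$$

After summation by parts, the tangent terms cancel:

$$
L\ \ge\ \sum_{j=1}^T\omega_j(\phi_j-\phi_{j-1})-\frac{1+\omega_1}2\sum_{j=1}^T\omega_j^2-\omega_1\gamma_0 .
$$

The least concave majorant touches $\phi$ at both endpoints and wherever its slope drops. So, with $\theta_{T+1}=0$,

$$
\sum_j\theta_j(\phi_j-\phi_{j-1})=\sum_j(\theta_j-\theta_{j+1})\phi_j=\sum_j(\theta_j-\theta_{j+1})\psi_j=E .
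$$

Since $\omega_j\ge\kappa\theta_j$, Lemma 2 now gives

$$
L\ \ge\ \kappa E-\frac{1+\theta_1}2\Big(1+\frac2n\Big)E-\frac En\ \ge\ \frac E2-\frac{CE}n .
$$

Together with (10) and the bound on $\Gamma$, this shows that $V(p)\ge E/2-CE/n=E/2-C\theta_1\sqrt E$. ∎

### A.4 Proofs of Corollaries 1 and 2

**Uniform weights.** The function $\arccos(1-t/T)$ is concave, with derivative $(t(2T-t))^{-1/2}$. So $\theta_1=O(T^{-1/2})$, and for $t\ge2$, $\theta_t$ lies between the derivatives at $t$ and $t-1$. Therefore,

$$
E=\sum_{t=1}^T\frac1{t(2T-t)}+O\Big(\frac1T\Big)=\frac{\log T}{2T}+O\Big(\frac1T\Big),
$$

and Theorem 1 gives Corollary 1.

**Suffix weights.** Here $\phi_t=\varphi(t/T)$, where $\varphi=0$ on $[0,1-\alpha]$ and $\varphi(s)=\arccos\frac{1-s}\alpha$ on $[1-\alpha,1]$. On the latter interval, $\varphi$ is concave and $\varphi'=1/(\alpha\sin\varphi)$.

If $\alpha\le2/\pi$, then $\varphi'(1)\ge\pi/2$. Hence $\varphi(s)\le\pi s/2$, which is (3), and $\theta_t=\pi/2T$ for all $t$.

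If $\alpha>2/\pi$, the tangent from the origin touches the graph at the height $\beta$ for which $\beta/(1-\alpha\cos\beta)=1/(\alpha\sin\beta)$. This is the equation in the statement. Its solution is unique, since $\cos\beta+\beta\sin\beta$ increases from $1$ to $\pi/2$. The sequence $\psi$ is linear up to a grid point adjacent to the point of tangency, and equals $\phi$ afterwards. Thus $\theta_1=O(1/T)$, and

$$
TE\ \longrightarrow\ \frac\beta{\alpha\sin\beta}+\int_\beta^{\pi/2}\frac{dx}{\alpha\sin x}=\frac1\alpha\Big(\frac\beta{\sin\beta}+\log\cot\frac\beta2\Big).
$$

The limiting majorant is not linear, so this exceeds $\pi^2/4$ by Cauchy–Schwarz.

**Polynomial weights.** If $r\ge1$, then $s^{r+1}\le s^2\le2\sin^2(\pi s/4)=1-\cos(\pi s/2)$ on $[0,1]$, so (3) holds. If $0<r<1$, then $\arccos(1-s^{r+1})>\pi s/2$ at some small fixed $s$. Applying Cauchy–Schwarz separately before and after round $\lfloor sT\rfloor$ gives $\liminf TE>\pi^2/4$. Moreover, $\theta_1=\max_t\phi_t/t=O(T^{-(r+1)/2})=o(\sqrt E)$, so the remainder in Theorem 1 is negligible. ∎

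### A.5 Proof of Proposition 1

The proposition is the case $m=0$, $n=T$ of the following lemma, which we also need for Theorem 2.

**Lemma 3.** *Run SGD with steps $c/t$, $c\in(1/2,1]$, projected on a closed convex set that contains $w^*$ and lies within distance $2$ of it. Assume the second moment bound in (4). Let $z$ be the average of $w_{m+1},\dots,w_n$, where $0\le m<n$. Then $\mathrm{Reg}_n\le C_c(1+\log n)$, and*

$$
\mathbb E\|z-w^*\|^2\le\frac{C_c}{n-m},\qquad\mathbb E[F(z)-F^*]\le\frac1{n-m}\Big(\frac c2\log\frac n{m+1}+C_c\Big).
$$

*Proof.* Let $D_t=\mathbb E\|w_t-w^*\|^2$. The SGD update gives

$$
\mathbb E\langle g_t,w_t-w^*\rangle\le\frac t{2c}(D_t-D_{t+1})+\frac c{2t}\big(1+\sqrt{D_t}\big)^2. \tag{11}
$$

By (1), this implies $D_{t+1}\le(1-2c/t)D_t+9c^2/t^2$. As in [12], induction from $D_1,D_2\le4$ gives $D_t\le\max\{8,\,9c^2/(2c-1)\}/t$. The distance bound follows by Minkowski's inequality, since $\sum_{t=m+1}^nt^{-1/2}\le2\sqrt{n-m}$.

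The function $\tilde f=F-F^*-\frac12\|\cdot-w^*\|^2$ is convex. By (1), (11) and $1/2c\le1$,

$$
\mathbb E\tilde f(w_t)\le\mathbb E\langle g_t,w_t-w^*\rangle-D_t\le\frac{(t-1)D_t-tD_{t+1}}{2c}+\frac c{2t}+\frac{C_c}{t^{3/2}} .
$$

Hence $\sum_{t=m+1}^n\mathbb E\tilde f(w_t)\le\frac c2\log\frac n{m+1}+C_c$. Jensen's inequality for $\tilde f$, together with the distance bound, gives the error bound. Taking $m=0$ and adding $\sum_tD_t/2$ gives the regret bound. ∎

### A.6 Proof of Theorem 2

**(a)** Use the function (5) on the whole space, with

$$
a_j=\frac1{2(R^2+j)},\qquad b_j=2a_j<\frac{a_{j-1}}{a_j}-1,\qquad A=\Big(\sum_{j=1}^Ta_j^2\Big)^{1/2}\le\frac1{2R}.
$$

The function $U=\sum_ja_ju_j$ is affine, and $\ell_T=u_T+2U$. So (6) implies

$$
F(w)-F^*\ge u_T(w)+U(w),\qquad F(w)-F^*\ge\operatorname{dist}(w,\mathcal K)-U(w). \tag{12}
$$

Suppose (7) holds. The function $\sum_{j<t}a_ju_j$ is $A$-Lipschitz and nonnegative on $\mathcal K$, so

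$$
U(w_t)\ \ge\ \sum_{j\ge t}a_j(a_j-\epsilon)-A\operatorname{dist}(w_t,\mathcal K).
$$

By the second inequality in (12), it follows that

$$
(1+A)\,U(w_t)+A\big(F(w_t)-F^*\big)\ \ge\ \sum_{j\ge t}a_j(a_j-\epsilon).
$$

For $\epsilon\le a_T$, (7) also gives $u_T(\bar w_T)\ge0$. The first inequality in (12) then shows that $\sum_tU(w_t)\le T(F(\bar w_T)-F^*)$. Moreover,

$$
\sum_{t=1}^T\sum_{j\ge t}a_j^2=\frac14\sum_{j=1}^T\Big(\frac1{R^2+j}-\frac{R^2}{(R^2+j)^2}\Big)\ \ge\ \frac14\log\frac T{R^2}-\frac12 .
$$

Summing over $t$ and taking $\epsilon$ small enough, we obtain

$$
(1+A)\,T\big(F(\bar w_T)-F^*\big)+A\sum_{t=1}^T\big(F(w_t)-F^*\big)\ \ge\ \frac14\log\frac T{R^2}-1. \tag{13}
$$

If instead some query has norm greater than $B$, its suboptimality is at least $(B^2-A^2)/2$, and (13) holds again for large $B$. By Lemma 1, we can thus ensure (13) with probability at least $1-1/2R$. Its left side is always nonnegative.

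Finally, $\frac12\|w^*\|^2\le F^*\le\frac12A^2$, so $\|w^*\|\le A$. The subgradient returned at $w$ has norm at most

$$
\|w\|+1+2A\ \le\ \|w-w^*\|+1+3A .
$$

Replacing $F(w)$ by $F((1+3A)w)/(1+3A)^2$ therefore gives a problem satisfying (4), and divides all errors by $(1+3A)^2$. Taking expectations in (13), and fixing the worst $e_1,\dots,e_T$, proves (a).

**(b)** Run SGD with steps $c/t$ on the unit ball for $T-m$ rounds. Let $z_0$ be the average of the first $m$ iterates, and let $z$ be the average of the other $T-2m$. In each of the last $m$ rounds, query $2z-z_0$. Then $\bar w_T=z$, and by Lemma 3,

$$
T\,\mathrm{Err}_T\le\Big(1+\frac{4m}T\Big)\Big(\frac c2\log\frac Tm+C_c\Big)\le\frac c2\log\frac Tm+C_c .
$$

The first $T-m$ rounds have regret at most $C_c\log T$. By (1) and (4), $F(w)-F^*\le\|w-w^*\|+\|w-w^*\|^2$ for all $w$. By Lemma 3, $\mathbb E\|2z-z_0-w^*\|^2\le C_c/m$. So the last $m$ rounds add at most $C_c\sqrt m$ to the regret. ∎

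### A.7 Proof of Proposition 2

The minimizer is $w^*=e$, and $\nabla F(e)=-e$. Hence $F(w)-F^*\ge1-\langle w,e\rangle$, which is affine in $w$. Let $e=(\cos\vartheta,\sin\vartheta)$ with $\vartheta$ uniform on $[0,2\pi]$. It suffices to show that $\delta_t=\mathbb E[1-\langle w_t,e\rangle]$ is at least $1/8t$. We use the argument behind the van Trees inequality [4].

Let $e'$ be the derivative of $e$ in $\vartheta$. The query $w_t$ is a bounded function of $X_1,\dots,X_{t-1}$ and the random seed. The score of these observations is $S=2\sum_{s<t}\langle X_s-2e,e'\rangle$, and $\mathbb ES^2=4(t-1)$. We have

$$
\frac d{d\vartheta}\,\mathbb E_\vartheta\langle w_t,e'\rangle=\mathbb E_\vartheta\big[S\langle w_t,e'\rangle\big]-\mathbb E_\vartheta\langle w_t,e\rangle .
$$

The left side integrates to zero over a period, so $1-\delta_t=\mathbb E[S\langle w_t,e'\rangle]$. In the disc, $\langle w,e'\rangle^2\le1-\langle w,e\rangle^2\le2(1-\langle w,e\rangle)$. By Cauchy–Schwarz, $(1-\delta_t)^2\le8(t-1)\delta_t$, and so $\delta_t\ge1/(8t-6)$. ∎

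### A.8 Proof of Theorem 3

For the analysis, translate so that $w^*=0$ and $F^*=0$. Then $\mathcal W\subseteq[-1,1]$, and $F$ is $1$-Lipschitz on $\mathcal W$. By (1), every subgradient at $x\ne0$ has the sign of $x$ and magnitude at least $|x|$. We write $\|Y\|_2=(\mathbb EY^2)^{1/2}$.

We may assume that $\mathcal W$ has positive length. Every stage ends, at the latest when it passes the far end of $\mathcal W$. Once $h_k$ is smaller than the length of $\mathcal W$, every stage makes a query. So the algorithm produces an infinite sequence of queries.

**Step 1: a single test.** Fix a stage $k$, and let $h=h_k$. Batch $i$ has threshold $\tau_i=2^{k-2i}$ and size $n_i=8^i=h^{-1/2}\tau_i^{-3/2}$. The last threshold is $\tau_{2k}=h$. Given the past, the average of $\hat g_t-g_t$ over batch $i$ has second moment at most $1/n_i$.

Suppose all subgradients at the tested point are at least $s$, where $h\le s\le1$. The case of negative subgradients is symmetric. Batch $i$ returns the wrong sign only if its average noise has magnitude at least $\max\{\tau_i,s\}$. By Chebyshev's inequality, the test errs with conditional probability at most

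$$
\sum_i\frac{h^{1/2}\tau_i^{3/2}}{\max\{\tau_i,s\}^2}\ \le\ C\sqrt{h/s}. \tag{14}
$$

Next, we bound the number $N$ of queries in the test. The batches with $\tau_i>s/256$, which include batch $0$, have total size at most $Ch^{-1/2}s^{-3/2}$. A later batch fails to stop the test only if its average noise has magnitude at least $s/2$. This has conditional probability at most

$$
\frac4{n_is^2}\le4\Big(\frac{\tau_i}s\Big)^{3/2}\le2^{-10}.
$$

Batch sizes grow by a factor of $8$, so the later batches contribute a geometric series with ratio $8\cdot2^{-5}$ to $\|N\|_2$. Also, $N\le2h^{-2}$ always, which covers the case $s<h$. Thus, for any lower bound $s>0$ on the subgradients, and conditionally on the past,

$$
\|N\|_2\le Ch^{-1/2}\max\{h,s\}^{-3/2}. \tag{15}
$$

The same bound, with a larger constant, holds for a vote.

**Step 2: a single stage.** Let $x_k$ and $x_{k+1}$ be the first and last points of stage $k$. A wrong vote needs 16 wrong tests. By (14), a vote at $x$ with $|x|\ge h$ is therefore wrong with conditional probability at most $C(h/|x|)^8$.

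Suppose $|x_{k+1}|\ge(l+1)h$ for an integer $l\ge1$. Then the last two points of the stage lie on the same side of $0$, at distance at least $lh$. Their votes differ, so one of them is wrong. The stage votes at most once at each point of $x_k+h\mathbb Z$, and a union bound gives

$$
\Pr\big(|x_{k+1}|\ge(l+1)h\big)\le C\sum_{i\ge l}i^{-8}\le Cl^{-7}.
$$

This holds for every stage, and $|x_0|\le1$. Consequently, $Y_k=1+(|x_k|+|x_{k+1}|)/h_k$ satisfies $\mathbb EY_k^6\le C$. Stage $k$ takes at most $Y_k$ votes, all within $h_kY_k$ of the origin.

**Step 3: the total overshoot.** For $a\in\mathcal W$ with $a>0$, let $s(a)$ be the left derivative of $F$ at $a$, and define

$$
O(a)=\sum_{t=1}^\infty w_t\,\mathbf 1_{w_t\ge a}.
$$

All subgradients at points $x\ge a$ are at least $s=s(a)$. Condition on the history before the $j$-th vote of stage $k$, and apply (15). The contribution of this vote to $O(a)$ then has $L^2$ norm at most

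$$
\big\|h_kY_k\mathbf 1_{Y_k\ge j}\big\|_2\cdot Ch_k^{-1/2}\max\{h_k,s\}^{-3/2}\ \le\ \frac C{j^2}\,h_k^{1/2}\max\{h_k,s\}^{-3/2}.
$$

Sum over $j$, and then over $k$. The stages with $h_k\ge s$ and those with $h_k<s$ each give a geometric series, and we obtain

$$
\|s(a)\,O(a)\|_2\le C. \tag{16}
$$

**Step 4: the average.** Fix $\epsilon>0$. Let $0<a'<a$ be the points of $\mathcal W$ with $F(a')=\epsilon/2$ and $F(a)=\epsilon$. If there is no such $a$, then $F<\epsilon$ on the positive part of $\mathcal W$, and there is nothing to bound on that side. By convexity,

$$
s(a')\,a'\ge\epsilon/2,\qquad s(a)(a-a')\ge\epsilon/2 .
$$

Suppose $\bar w_T\ge a$. If at least half of $w_1,\dots,w_T$ are at least $a'$, then $s(a')O(a')\ge\epsilon T/4$. Otherwise,

$$
0\le\sum_{t=1}^T(w_t-a)\le O(a)-\frac T2(a-a'),
$$

and so $s(a)O(a)\ge\epsilon T/4$. By (16), Chebyshev's inequality and the symmetric argument on the negative side,

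$$
\Pr\big(F(\bar w_T)\ge\epsilon\big)\le\min\Big\{1,\frac C{(\epsilon T)^2}\Big\}.
$$

Integrating over $\epsilon$ gives $\mathrm{Err}_T\le C/T$.

Finally, the expected number of positive queries with $F(w_t)\ge\epsilon$ is at most $\mathbb E\,O(a)/a\le C/(a\,s(a))\le C/\epsilon$. The same holds for negative queries. Since $F\le1$ on $\mathcal W$,

$$
\mathrm{Reg}_T\le1+\int_{1/T}^1\frac C\epsilon\,d\epsilon\le C(1+\log T).\qquad∎
$$
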